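\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pl}{\mathbb{P}^{L}_n}
\newcommand{\Pu}{\mathbb{P}^{U}_N}
\newcommand{\Fiso}{\mathcal F_{\mathrm{iso}}}
\newcommand{\M}{\mathcal M}
\newcommand{\psiiso}{\widehat\psi_{\mathrm{iso}}}

\title{A Level-Set Proof of Asymptotic Linearity for\\
Isotonic-Calibrated Prediction-Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

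\begin{document}
\maketitle

\begin{abstract}
Isotonic-calibrated prediction-powered inference estimates a mean by regressing
the outcome monotonically on a prediction score and averaging the fit over
labeled and unlabeled units. The main theorem of \citet{vdl2026} states that the
fit has squared error $O_p(n^{-2/3})$ and that the estimator is asymptotically
linear, with a remainder of the same order. Their proof uses bracketing entropy,
two chaining inequalities, and peeling. We give a short, self-contained proof
that uses none of these. Two monotone functions disagree about exceeding a given
level only on an interval, and fixing one of the functions fixes one end of the
interval. After symmetrization, each level therefore contributes only the
maximum of a random walk with negative drift. Integrating over levels gives a
single inequality, from which both rates follow. The theorem is recovered in
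full, with its exponential tail condition weakened to a fourth moment and with
explicit constants for bounded outcomes. A variant of the argument proves the
companion theorem on oracle calibration.
\end{abstract}

\section{Introduction}

We consider estimation of $\psi_0=\E[Y]$ from $n$ labeled pairs $(X_i,Y_i)$,
$N$ unlabeled covariates $\widetilde X_j$, and a fixed prediction score $m(X)$.
Augmented inverse-probability weighting (AIPW) \citep{robins1994} and
prediction-powered inference (PPI) \citep{ppi2023} use the score to reduce
variance, and both can lose precision when the score is on the wrong scale. To
correct the scale, \citet{vdl2026} fit an isotonic regression $\hat f$ of $Y$ on
$m(X)$ and average $\hat f\circ m$ over all $n+N$ units. Their main result,
Theorem~1, shows that to first order this estimator behaves as if the population
isotonic regression $f_0$ were known. Their confidence intervals and efficiency
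comparisons are consequences of it.

The theorem rests on two estimates for the error $g=\hat f-f_0$. With $P$ the
population law and $\Pl$ the labeled empirical measure, they are
\begin{equation}
\label{eq:two}
Pg^2=O_p(n^{-2/3})
\qquad\text{and}\qquad
(\Pl-P)g=O_p(n^{-2/3}).
\end{equation}
The score may have any distribution, the true regression need not be monotone,
and no logarithmic factor is allowed. In the second estimate, $g$ is averaged
over the same data that produced it.

The original proof, the only earlier one we know, starts from the bracketing
entropy of bounded monotone functions \citep[Theorem~2.7.5]{vdvw1996}. It
converts the brackets to the Bernstein norm \citep{bibaut2019}, applies two
maximal inequalities that are proved by chaining
\citep[Lemmas~3.4.2--3.4.3]{vdvw1996}, and peels over dyadic shells. This gives
the first estimate. Localizing again and reapplying a maximal inequality gives
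the second.

\paragraph{Contributions.}
This paper contributes one new argument and two by-products.

First, we prove the theorem without entropy, chaining, or peeling. Both
estimates in \eqref{eq:two} follow from one inequality, Lemma~\ref{lem:level}.
Its proof consists of symmetrization, Fubini's theorem, and Ville's inequality
for a finite sum of random signs. No result on empirical processes or isotonic
regression is used without proof, and ties or atoms in the score need no
separate treatment.

Second, the argument gives somewhat more than the original theorem. A finite
fourth moment replaces conditionally sub-exponential errors, and for outcomes in
$[0,1]$ the bounds hold in expectation at every sample size, with small
constants.

Third, a variant of the inequality proves the other theorem in the main text of
\citet{vdl2026}, their Theorem~2 on oracle calibration.

Section~\ref{sec:setup} defines the model and estimator, and
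Section~\ref{sec:theory} states the results. The complete proof of the main
theorem is Appendix~\ref{app:lemmas} together with the first proof in
Appendix~\ref{app:al}. Appendix~\ref{app:oracle} treats oracle calibration and
is not needed for the main theorem.

\subsection{Related work}

The estimator and the conclusions of Theorems~\ref{thm:al} and~\ref{thm:oracle}
and Corollary~\ref{cor:wald} are due to \citet{vdl2026}. We keep their
elementary reductions: the AIPW identity, the restriction to bounded fits, and
the conditioning argument for the unlabeled sample. What we replace is the
empirical-process analysis.

\textbf{Offset processes.}
\citet{liang2015} analyze least squares by retaining the negative quadratic term
in the Pythagorean inequality and carrying it through symmetrization, which
removes the need for peeling. We take this idea, and Lemma~\ref{lem:sym}, from
them. For nonparametric classes they bound the resulting process by chaining.
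Our new step is to use an offset that is linear in $|f-f_0|$. Such an offset
splits over level sets, and at each level the classical inequality of
\citet{ville1939} suffices.

\textbf{Level sets of monotone estimators.}
Studying a monotone estimator one level at a time is the inverse-process method
of \citet{groeneboom1985}, which \citet{durot2007} uses to obtain $L^p$ rates
for smooth, strictly monotone targets. The representation of squared loss as an
integral of threshold losses is also known \citep{schervish1989,ehm2016}, and
\citet{jordan2022} apply it to characterize isotonic regression. We apply the
decomposition to the symmetrized process. We never need to locate the level sets
of $\hat f$, so no smoothness or strict monotonicity is required.

\textbf{Risk bounds for isotonic regression.}
With a fixed design, entropy can be avoided through the min--max formula and
martingale bounds \citep{zhang2002,cgs2015}; see also the elementary treatment
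of the Gaussian sequence model by \citet{shang2026}. These results bound the
error at the design points and do not address the second estimate in
\eqref{eq:two}. \citet{han2018} obtain random-design rates for well-specified
models with heavy-tailed errors independent of the design. For total variation
denoising, \citet{chatterjee2024} bounds pointwise errors by penalized maxima of
noise averages over intervals containing a point. The variables $\Theta_i$ in
Appendix~\ref{app:oracle} are of this kind.

\textbf{Calibration.}
The original proof of Theorem~\ref{thm:oracle} follows \citet{vdl2023}, whose
observation that averaging over monotone level sets preserves bounded variation
we also use. For binary outcomes, \citet{rossellini2026} bound the expected
calibration error without any variation assumption, at the slower rate
$n^{-1/6}\sqrt{\log n}$.

\section{Two-Sample Setup}
\label{sec:setup}

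\subsection{Data and notation}

Let $T=m(X)$, let $P$ be the law of $Z=(T,Y)$, and let $\eta(t)=\E[Y\mid T=t]$.
We write $\Pl$ for the empirical measure of the labeled pairs $Z_i=(T_i,Y_i)$
and $\Pu$ for that of the unlabeled scores $m(\widetilde X_j)$. A function
$f:\R\to\R$ is identified with $f(T)$. When $f$ depends on the data, $Pf$
integrates over a new observation with $f$ held fixed. Set $\rho_n=n/(n+N)$.

\begin{assumption}[Sampling design]
\label{as:design}
The labeled pairs are i.i.d.\ copies of $(X,Y)$, with $\E[Y^2]<\infty$. The
unlabeled covariates are i.i.d.\ copies of $X$, independent of the labeled
pairs. As $n\to\infty$, $\rho_n\to\rho_0\in[0,1)$.
\end{assumption}

\subsection{The isotonic estimator and its AIPW form}

Let $\Fiso$ be the set of nondecreasing functions on $\R$, and let
\[
\hat f\in\arg\min_{f\in\Fiso}\Pl(Y-f)^2,
\qquad
f_0\in\arg\min_{f\in\Fiso}P(Y-f)^2 .
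\]
As in \citet{vdl2026}, $\hat f$ is linear between consecutive observed scores
and constant beyond them, so $\|\hat f\|_\infty=\max_i|\hat f(T_i)|$. In their
notation, $m^\star_{n,\mathrm{iso}}=\hat f\circ m$ and $m_0=f_0\circ m$. The
estimator is
\[
\psiiso:=\rho_n\Pl\hat f+(1-\rho_n)\Pu\hat f .
\]

For any $h:\R\to\R$ and all small $|u|$, the function $\hat f+u\,h(\hat f)$ is
still nondecreasing on the observed scores. Differentiating its empirical risk
at $u=0$ gives
\begin{equation}
\label{eq:orth}
\Pl\bigl[h(\hat f)(Y-\hat f)\bigr]=0 .
\end{equation}
Thus each fitted value is the mean outcome on its level set, and
$\Pl\hat f=\Pl Y$. Consequently
\begin{equation}
\label{eq:aipw}
\psiiso=\widehat\psi(\hat f),
\qquad\text{where}\quad
\widehat\psi(f):=\Pl Y+(1-\rho_n)(\Pu-\Pl)f
\end{equation}
is the AIPW estimator with score $f\circ m$.

\section{Theory for the isotonic estimator}
\label{sec:theory}

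We state the main theorem and its consequences, and then the result on oracle
calibration.

\subsection{Asymptotic linearity and inference}

\begin{assumption}[Regularity]
\label{as:reg}
\leavevmode
\begin{enumerate}[leftmargin=8mm,label=(\roman*)]
\item \textbf{Boundedness:} $|\eta(T)|\le C_0$ almost surely for some constant
$C_0$, and $\|\hat f\|_\infty=O_p(1)$.
\item \textbf{Fourth moment:} $\E[Y^4]<\infty$.
\end{enumerate}
\end{assumption}

Part (i) is the boundedness condition of \citet{vdl2026}. In place of (ii) they
require $\E[\exp\{|Y-\eta(T)|/K\}\mid T]\le2$ almost surely for some $K$. Given
(i), this implies (ii), so the next result contains their Theorem~1.

\begin{theorem}[Asymptotic linearity]
\label{thm:al}
Under Assumptions~\ref{as:design} and~\ref{as:reg},
\[
P(\hat f-f_0)^2+\Pl(\hat f-f_0)^2=O_p(n^{-2/3}).
\]
Moreover, the functions
\[
D_n^L:=Y-\psi_0-(1-\rho_n)(f_0-\psi_0),
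\qquad
D_n^U:=(1-\rho_n)(f_0-\psi_0)
\]
have mean zero, and
\begin{align*}
\psiiso-\psi_0&=(\Pl-P)D_n^L+(\Pu-P)D_n^U+R_{n,N},\\
R_{n,N}&=O_p\bigl((1-\rho_n)n^{-2/3}\bigr)
+O_p\bigl((1-\rho_n)n^{-1/3}N^{-1/2}\bigr)=o_p(n^{-1/2}).
\end{align*}
\end{theorem}

One inequality gives both rates because the loss difference and the error itself
are integrals over the levels between $f_0$ and $f$:
\[
(Y-f_0)^2-(Y-f)^2=\int_{f_0}^{f}2(Y-s)\,ds,
\qquad
f-f_0=\int_{f_0}^{f}1\,ds .
\]
Lemma~\ref{lem:level} bounds $\Pl-P$ applied to any such integral by $\theta$
times a weighted $L^1$ distance between $f$ and $f_0$, plus a term of order
$1/(n\theta)$ that does not depend on $f$. Here $\theta>0$ is free, and the
proof takes $\theta=n^{-1/3}$.

Since the theorem also controls the empirical norm, consistency of the variance
estimator needs no further maximal inequality. Let $\widehat{\Var}_L$ and
$\widehat{\Var}_U$ denote variances under $\Pl$ and $\Pu$, and set
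\begin{align*}
\sigma_0^2&:=\Var\{Y-(1-\rho_0)f_0\}+\rho_0(1-\rho_0)\Var(f_0),\\
\widehat\sigma^2&:=\widehat{\Var}_L\{Y-(1-\rho_n)\hat f\}
+\rho_n(1-\rho_n)\widehat{\Var}_U(\hat f).
\end{align*}

\begin{corollary}[Wald inference]
\label{cor:wald}
Under Assumptions~\ref{as:design} and~\ref{as:reg}, if $\sigma_0^2>0$, then
$\sqrt n(\psiiso-\psi_0)/\widehat\sigma\rightsquigarrow N(0,1)$.
\end{corollary}

For bounded outcomes, the constants can be read off the proof.

\begin{corollary}[Finite-sample bounds]
\label{cor:finite}
Under Assumption~\ref{as:design}, if $Y\in[0,1]$, then for all $n,N\ge1$,
\[
\E\bigl[(\Pl+P)(\hat f-f_0)^2\bigr]\le16\,n^{-2/3},
\qquad
\E|R_{n,N}|\le(1-\rho_n)\bigl(10\,n^{-2/3}+4\,n^{-1/3}N^{-1/2}\bigr).
\]
\end{corollary}

\subsection{Equivalence to oracle calibration}

The oracle recalibration of the fitted score is $q=\E[Y\mid\hat f(T)]$, computed
for a new observation with $\hat f$ held fixed.

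\begin{assumption}[Bounded variation]
\label{as:bv}
The function $\eta$ has bounded variation on the support of $T$.
\end{assumption}

Under this assumption we can write $\eta=\eta_1-\eta_2$, with $\eta_1$ and
$\eta_2$ bounded and nondecreasing on all of $\R$. The estimator
$\widehat\psi(q)$ evaluates $q$ at the labeled scores, so a version of $q$ must
be fixed, and we take the natural one. On a level set $B$ of $\hat f$, let $q$
equal $\E[\eta(T)\mid T\in B]$ if $P(T\in B)>0$. Otherwise let $q$ equal the
value of $\eta$ at a point of $B$, say the point nearest the origin.

\begin{theorem}[Oracle equivalence]
\label{thm:oracle}
Under Assumptions~\ref{as:design}--\ref{as:bv},
\[
P(q-\hat f)^2=O_p(n^{-2/3})
\qquad\text{and}\qquad
\widehat\psi(q)-\psiiso=o_p(n^{-1/2}).
\]
\end{theorem}

\section{Conclusion}

Asymptotic linearity of isotonic-calibrated PPI reduces, level by level, to a
bound on the maximum of a random walk with negative drift. Monotonicity makes
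the level sets intervals, and the fixed target $f_0$ supplies the starting point
of each walk. The fourth moment enters the proof of Theorem~\ref{thm:al} through
a single use of the Cauchy--Schwarz inequality, and we do not claim that it is
necessary.

\appendix

\section{Supporting lemmas}
\label{app:lemmas}

\textbf{Conventions.}
Let $\M_C$ be the set of nondecreasing functions from $\R$ to $[-C,C]$. Let
$\epsilon_1,\epsilon_2,\dots$ be independent uniform signs, independent of the
data. Each $f\in\M_C$ is a pointwise limit of step functions in $\M_C$ with
rational values and rational jump points (approximate $f$ at more and more of
the rationals and its discontinuities). By dominated convergence, every supremum
below may therefore be taken over a countable set.

The first two lemmas are standard, and we include their proofs.

\begin{lemma}[Symmetrization with an offset]
\label{lem:sym}
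For a countable family of functions $a_f,b_f$ of $Z$ with a common integrable
envelope,
\[
\E\sup_f\bigl\{(\Pl-P)a_f-(\Pl+P)b_f\bigr\}
\le\frac2n\,\E\sup_f\sum_{i=1}^n\bigl\{\epsilon_ia_f(Z_i)-b_f(Z_i)\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $(Z_i')$ be an independent copy of $(Z_i)$. By Jensen's inequality, the left
side is at most
\[
\frac1n\,\E\sup_f\sum_{i=1}^n
\bigl[\{a_f(Z_i)-a_f(Z_i')\}-\{b_f(Z_i)+b_f(Z_i')\}\bigr].
\]
Swapping $Z_i$ with $Z_i'$ preserves the joint law, negates the first brace, and
fixes the second. We may therefore multiply the first brace by $\epsilon_i$. Now
take separate suprema over the terms in $(Z_i)$ and the terms in $(Z_i')$. The
two suprema have the same law.
\end{proof}

\begin{lemma}[Random walk with negative drift]
\label{lem:walk}
Fix $c_1,\dots,c_k\in\R$ and $\theta>0$, and let
$S_j=\sum_{i\le j}(\epsilon_ic_i-\theta c_i^2)$ for $0\le j\le k$. Then
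$\Pr(\max_jS_j>x)\le e^{-2\theta x}$ for $x>0$, and
$\E\max_jS_j\le1/(2\theta)$.
\end{lemma}

\begin{proof}
Since $\cosh(2\theta c)\le e^{2\theta^2c^2}$, the sequence $e^{2\theta S_j}$ is
a nonnegative supermartingale starting at $1$. Stopping it when $S_j$ first
exceeds $x$ gives $e^{2\theta x}\Pr(\max_jS_j>x)\le1$, which is Ville's
inequality. Integrating the tail bound over $x>0$ gives the second claim.
\end{proof}

\begin{lemma}[Level-set inequality]
\label{lem:level}
Fix $f_0\in\M_C$ and $\theta>0$. Let $\xi(y,s)$ be measurable, with
$|\xi(Y,s)|\le F(Y)$ for all $|s|\le C$ and $PF^2<\infty$. Define
\[
H_f(Z):=\int_{f_0(T)}^{f(T)}\xi(Y,s)\,ds .
\]
There is a random variable $W\ge0$ with $\E W\le4C/(n\theta)$ such that
\[
(\Pl-P)H_f\le\theta\,(\Pl+P)\bigl(F^2|f-f_0|\bigr)+W
\qquad\text{for all }f\in\M_C .
\]
\end{lemma}

\begin{proof}
Let $W=\sup_{f\in\M_C}\{(\Pl-P)H_f-\theta(\Pl+P)(F^2|f-f_0|)\}$. Taking $f=f_0$
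shows that $W\ge0$. By Lemma~\ref{lem:sym}, $\E W\le(2/n)\,\E\sup_fG_f$, where
\[
G_f:=\sum_{i=1}^n
\bigl\{\epsilon_iH_f(Z_i)-\theta F(Y_i)^2|f(T_i)-f_0(T_i)|\bigr\}.
\]
Condition on the data, relabel so that $T_1\le\dots\le T_n$, and write
$\xi_{i,s}=\xi(Y_i,s)$. Let $k_f(s)=\#\{i:f(T_i)\le s\}$ and $k_0=k_{f_0}$. By
monotonicity,
\[
f_0(T_i)\le s<f(T_i)\iff k_f(s)<i\le k_0(s),
\]
and likewise with $f$ and $f_0$ exchanged. Write both terms of $G_f$ as
integrals over the levels $s$ between $f_0(T_i)$ and $f(T_i)$. Since
$\xi_{i,s}^2\le F(Y_i)^2$, this gives
\[
G_f\le\int_{-C}^{C}\Biggl\{
\sum_{k_f(s)<i\le k_0(s)}\bigl(\epsilon_i\xi_{i,s}-\theta\xi_{i,s}^2\bigr)
+\sum_{k_0(s)<i\le k_f(s)}\bigl(-\epsilon_i\xi_{i,s}-\theta\xi_{i,s}^2\bigr)
\Biggr\}\,ds .
\]
The index $k_0(s)$ depends on neither $f$ nor the signs. The two sums are thus
partial sums of two walks as in Lemma~\ref{lem:walk}, one running down from
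$k_0(s)$ and one running up from $k_0(s)+1$. Bound each sum by the maximum of
its walk, which does not depend on $f$ and has conditional mean at most
$1/(2\theta)$. By Fubini's theorem, $\E\sup_fG_f\le2C/\theta$.
\end{proof}

\section{Proof of the main theorem and its corollaries}
\label{app:al}

\begin{proof}[Proof of Theorem~\ref{thm:al}]
Since $P(Y-f)^2=P(Y-\eta)^2+P(\eta-f)^2$, clipping $f_0$ to $[-C_0,C_0]$ would
strictly reduce its risk unless $|f_0(T)|\le C_0$ almost surely. So we may take
$f_0\in\M_{C_0}$. Since $\|\hat f\|_\infty=O_p(1)$, it suffices to prove the
rates on the event $\{\hat f\in\M_C\}$ for each fixed $C\ge C_0$. Put
\[
g:=\hat f-f_0,\qquad r^2:=(\Pl+P)g^2 .
\]
Apply Lemma~\ref{lem:level} with $\theta=n^{-1/3}$ and $F=2(|Y|+C)+1$. By the
Cauchy--Schwarz inequality, $(\Pl+P)(F^2|g|)\le\{(\Pl+P)F^4\}^{1/2}\,r$. By
Markov's inequality, $(\Pl+P)F^4=O_p(1)$ and $W=O_p(n^{-2/3})$. Hence, for each
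of the choices $\xi=2(Y-s)$, $\xi=1$, and $\xi=-1$,
\begin{equation}
\label{eq:master}
(\Pl-P)H_{\hat f}\le O_p(n^{-1/3})\,r+O_p(n^{-2/3}).
\end{equation}

\emph{The rate of the fit.}
For $\xi=2(Y-s)$,
\[
H_{\hat f}=(Y-f_0)^2-(Y-\hat f)^2=2(Y-\hat f)g+g^2=2(Y-f_0)g-g^2 .
\]
The segment from $f_0$ to $\hat f$ lies in $\Fiso$. Differentiating each risk
along it, at the endpoint that minimizes that risk, gives
$\Pl[(Y-\hat f)g]\ge0$ and $P[(Y-f_0)g]\le0$. Therefore
$\Pl H_{\hat f}\ge\Pl g^2$ and $PH_{\hat f}\le-Pg^2$, so
\begin{equation}
\label{eq:pyth}
r^2\le(\Pl-P)H_{\hat f}.
\end{equation}
The inequality $r^2\le ar+b$ implies $r^2\le a^2+2b$. Thus \eqref{eq:master} and
\eqref{eq:pyth} give $r^2=O_p(n^{-2/3})$.

\emph{The remainder.}
Since $\Fiso$ is closed under adding constants, $Pf_0=\psi_0$, so $D_n^L$ and
$D_n^U$ have mean zero. The two linear terms in the theorem sum to
$\widehat\psi(f_0)-\psi_0$. By \eqref{eq:aipw},
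\begin{equation}
\label{eq:rem}
R_{n,N}=\widehat\psi(\hat f)-\widehat\psi(f_0)
=(1-\rho_n)\bigl\{(\Pu-P)g-(\Pl-P)g\bigr\}.
\end{equation}
For $\xi=\pm1$ we have $H_{\hat f}=\pm g$, so \eqref{eq:master} gives
$(\Pl-P)g=O_p(n^{-2/3})$. Given the labeled data, $(\Pu-P)g$ has mean zero and
variance at most $r^2/N$, so it is $O_p(n^{-1/3}N^{-1/2})$ by Chebyshev's
inequality. Finally, $n/N$ is bounded because $\rho_0<1$, so both terms are
$o_p(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wald}]
The samples are independent and $(n/N)(1-\rho_n)^2=\rho_n(1-\rho_n)$. Hence
Theorem~\ref{thm:al} and the central limit theorem give
$\sqrt n(\psiiso-\psi_0)\rightsquigarrow N(0,\sigma_0^2)$. Replacing $\hat f$ by
$f_0$ changes the two empirical standard deviations in $\widehat\sigma^2$ by at
most $(\Pl g^2)^{1/2}$ and $(\Pu g^2)^{1/2}$. Both are $o_p(1)$ by
Theorem~\ref{thm:al}, since $\Pu g^2$ has conditional mean $Pg^2$. The law of
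large numbers now gives $\widehat\sigma^2\to_p\sigma_0^2$, and Slutsky's lemma
completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Subtract $1/2$ from $Y$, which changes neither $g$ nor $R_{n,N}$. Then
$\hat f,f_0\in\M_{1/2}$. Note that $(\Pl+P)|g|\le\sqrt2\,r$. By \eqref{eq:pyth}
and Lemma~\ref{lem:level} with $\xi=2(Y-s)$, $F=2$, and $\theta=n^{-1/3}/2$,
\[
r^2\le2\sqrt2\,n^{-1/3}r+W,\qquad \E W\le4n^{-2/3}.
\]
Hence $\E r^2\le8n^{-2/3}+2\E W\le16n^{-2/3}$. The same lemma with $\xi=\pm1$,
$F=1$, and $\theta=n^{-1/3}$ gives
$\E|(\Pl-P)g|\le\sqrt2\,n^{-1/3}\E r+4n^{-2/3}\le10n^{-2/3}$. Also
$\E|(\Pu-P)g|\le(\E r^2/N)^{1/2}$. Substitute these bounds in \eqref{eq:rem}.
\end{proof}

\section{Proof of oracle equivalence}
\label{app:oracle}

Here both functions being compared are random, so there is no fixed starting
point $k_0(s)$. We instead start walks at every observation and let the drift
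depend on the observation. Let $\mathcal B_C=\{f_1-f_2:f_1,f_2\in\M_C\}$. By the
Jordan decomposition, this class contains every $h$ with
$\|h\|_\infty+\mathrm{TV}(h)\le C$, where $\mathrm{TV}$ denotes total variation.
Conversely, its members satisfy $\|h\|_\infty+\mathrm{TV}(h)\le6C$.

\begin{lemma}[Level-set inequality for bounded variation]
\label{lem:bv}
If $\xi=\xi(Z)$ satisfies $P\xi^4<\infty$, then for every $\lambda>0$,
\[
\E\sup_{h\in\mathcal B_C}\bigl\{(\Pl-P)(\xi h)-\lambda(\Pl+P)h^2\bigr\}
\le\bigl(24C+\lambda^{-1}P\xi^4\bigr)\,n^{-2/3}.
\]
The supremum is nonnegative, and hence is $O_p(n^{-2/3})$.
\end{lemma}

\begin{proof}
Nonnegativity follows by taking $h=0$. Apply Lemma~\ref{lem:sym}, condition on
the data, and relabel so that $T_1\le\dots\le T_n$. Write $\xi_j=\xi(Z_j)$ and
$b=n^{1/3}$. Let $\Theta_i$ be the least $\theta\ge0$ such that
\[
\Bigl|\sum_{j\in I}\epsilon_j\xi_j\Bigr|\le2b+\theta\sum_{j\in I}\xi_j^2
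\qquad\text{for every interval of indices }I\ni i .
\]
Suppose $\Theta_i>\theta>0$. Splitting an offending interval at $i$ shows that
one of four walks exceeds $b$: the steps are
$\pm\epsilon_j\xi_j-\theta\xi_j^2$, and the walk runs down from $i$ or up from
$i+1$. By Lemma~\ref{lem:walk}, this has conditional probability at most
$4e^{-2\theta b}$. So $\Theta_i^2$ has conditional mean at most
$\int_0^\infty8\theta e^{-2\theta b}\,d\theta=2/b^2$. For any interval $I$,
choosing the $i\in I$ with the smallest $\Theta_i$ gives
\begin{equation}
\label{eq:interval}
\Bigl|\sum_{j\in I}\epsilon_j\xi_j\Bigr|\le2b+\sum_{j\in I}\Theta_j\xi_j^2 .
\end{equation}

Given $h\in\mathcal B_C$, put $h_j=h(T_j)$ and $h_0=0$. For $s>0$, split the
sets $\{j:h_j>s\}$ and $\{j:h_j<-s\}$ into maximal intervals. One of these
starts at $j$ only if $h_{j-1}\le s<h_j$ or $h_j<-s\le h_{j-1}$. The number of
intervals therefore integrates over $s$ to at most
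$\sum_j|h_j-h_{j-1}|\le6C$. Applying \eqref{eq:interval} to each interval and
integrating over $s>0$ yields
\[
\sum_j\epsilon_j\xi_jh_j
\le12Cb+\sum_j\Theta_j\xi_j^2|h_j|
\le12Cb+\lambda\sum_jh_j^2+\frac1{4\lambda}\sum_j\Theta_j^2\xi_j^4 .
\]
Thus $\E\sup_h\sum_j(\epsilon_j\xi_jh_j-\lambda h_j^2)
\le12Cb+nP\xi^4/(2\lambda b^2)$. Multiplying by $2/n$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Applying the definition of $q$ to $\eta_1$ and $\eta_2$ separately gives
$q=q_1-q_2$. On each level set $B$ of $\hat f$, the value of $q_k$ lies between
$\inf_B\eta_k$ and $\sup_B\eta_k$. The level sets are disjoint intervals, so
$q_k$ is nondecreasing and $\|q_k\|_\infty\le\|\eta_k\|_\infty$.

Fix $C>\max_k\|\eta_k\|_\infty$. As before, it suffices to work on the event
$\{\hat f\in\M_C\}$. Put
\[
\Delta:=\hat f-q,\qquad h:=q^2-\hat f^2,\qquad r^2:=(\Pl+P)\Delta^2 .
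\]
Then $|h|\le3C|\Delta|$. The supremum norms and total variations of $\Delta$ and
$h$ are bounded in terms of $C$, so both lie in $\mathcal B_{C'}$ for a constant
$C'$.

Since $\Delta$ is a function of $\hat f$, we have $\Pl[(Y-\hat f)\Delta]=0$ by
\eqref{eq:orth}, and $P[(Y-q)\Delta]=0$ by the definition of $q$. The identity
\[
2Y\Delta+h=2(Y-\hat f)\Delta+\Delta^2=2(Y-q)\Delta-\Delta^2
\]
therefore gives
\[
r^2=(\Pl-P)(2Y\Delta)+(\Pl-P)h\le\tfrac14r^2+\tfrac14r^2+O_p(n^{-2/3}),
\]
where we used Lemma~\ref{lem:bv} with $(\xi,\lambda)=(2Y,1/4)$ and with
$(\xi,\lambda)=(1,1/(36C^2))$. Hence $r^2=O_p(n^{-2/3})$, which proves the first
claim.

With $(\xi,\lambda)=(\pm1,1)$, the lemma gives
$|(\Pl-P)\Delta|\le r^2+O_p(n^{-2/3})=O_p(n^{-2/3})$. Conditioning on the
labeled data gives $(\Pu-P)\Delta=O_p(n^{-1/3}N^{-1/2})$. By \eqref{eq:aipw},
\[
\psiiso-\widehat\psi(q)=(1-\rho_n)(\Pu-\Pl)\Delta=o_p(n^{-1/2}).\qedhere
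\]
\end{proof}

\end{document}
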